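\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mas}{\mathrm{mas}}

\title{Contextual Bandits with Graph Feedback: From Simulated Rewards to Minimax Regret under Arbitrary Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with $M$ contexts in which one pull is scored under several contexts and also reveals neighboring arms in a directed graph $G$. Wen, Han and Zhou (2024) proved a regret lower bound $\Omega(\sqrt{\beta_M(G)T})$ for this problem. They matched it when contexts never recur or the graph has special structure, and left the general case open. We show that \textsc{Simulated Uniform Elimination} attains $\tO(\sqrt{\beta_M(G)T})$ on every graph with self-loops, against adaptively chosen contexts, without knowing the graph. This improves the previous general bound by a factor of up to $\sqrt M$. The same algorithm is minimax optimal up to logarithms, for long horizons, under any pattern of partial or random feedback between context--arm pairs. A second algorithm, \textsc{Simulated Elimination with Probes}, determines the minimax regret in the model of Wen, Han and Zhou at every horizon, again up to logarithms. Finally, in episodic reinforcement learning with feedback graphs, we replace the maximum acyclic subgraph number by a parameter that can be polynomially smaller, at a cost polynomial in the episode length.
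\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) learner pays for its information. To find out how good an arm is, it must pull that arm and give up the reward of a better one. With $K$ arms and $T$ rounds, the worst-case price is of order $\sqrt{KT}$.

In many applications a pull reveals more than its own reward. A retailer who stocks a large quantity learns what every smaller quantity would have sold. A bidder who sees the winning bid learns the outcome of every higher bid. Such side observations are described by a directed feedback graph $G$ on the arms, and they replace $K$ by the independence number $\alpha(G)$, up to logarithms \cite{mannor,alon17,cohen}.

A second source of information appears when the learner serves agents with different preferences. An outcome produced for one agent can be scored from the viewpoint of another. Wang and Xu \cite{wangxu} build their fair multi-agent algorithm on such \emph{simulated rewards}: an agent evaluates its reward vector under the preferences of its current neighbors in a random network. If the agent being served is regarded as a context, this is a form of cross-learning \cite{balseiro}.

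When both sources are present, the order in which contexts arrive matters. Wen, Han and Zhou \cite{wen} identified a parameter $\beta_M(G)$, lying between $\alpha(G)$ and the size $\mas(G)$ of a largest acyclic induced subgraph, and proved a lower bound $\Omega(\sqrt{\beta_M(G)T})$ for $T\ge\beta_M(G)^3$. They matched it for \emph{self-avoiding} sequences, in which a context never returns after it has left, and for undirected or transitively closed graphs. In general their upper bound is
\begin{equation}\label{eq:old}
\tO\Big(\sqrt{\min\{\bar\beta_M(G),\mas(G)\}\,T}\Big),
\end{equation}
where $\bar\beta_M(G)$ is the largest size of a union of $M$ independent sets. The two bounds can differ by a factor of order $\sqrt M$, and closing this gap was left open.

This leads to two research questions: (1) Does interleaving the contexts make learning harder than presenting them one after another? (2) What is the minimax regret when simulation is partial or random, or when the horizon is too short for the known lower bound to apply?

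\subsection{Contributions}

We show that interleaving costs at most logarithmic factors. \textsc{Simulated Uniform Elimination} has regret $\cO(\sqrt{\beta_M(G)\,T\log K\log(MKT)})$ against adaptive contexts, which settles the problem of \cite{wen}. To our knowledge, \eqref{eq:old} was the best general bound.

The proof starts from a concentration inequality, similar to a step in the analysis of \cite{wangxu}, which bounds the number of simulated samples from below by the number of pulls that could have produced them. We use that comparison in reverse. A context--arm pair with few simulated samples certifies that the arms tried earlier, in any context, rarely reveal it. We then assemble these certificates into a hard self-avoiding instance.

The argument applies to any matrix $q$ of observation probabilities between context--arm pairs in which each pair observes itself. We define a parameter $\gamma(q)$ and prove that the minimax regret is $\widetilde\Theta(\sqrt{\gamma(q)T})$ for $T\ge\gamma(q)^3$ (Theorems \ref{thm:upper} and \ref{thm:lower}).

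In the model of \cite{wen} we also remove the restriction on the horizon, by combining elimination with online set cover (Theorem \ref{thm:probe}). Finally, we extend the upper bound to episodic Markov decision processes (Theorem \ref{thm:mdp}). Earlier work and borrowed techniques are discussed in Appendix \ref{app:related}.

\section{Problem Formulation}

There are $M$ contexts, $K\ge2$ arms and $T$ rounds. Elements of $V=[M]\times[K]$ are called \emph{pairs}. Reward tables $X_t\in[0,1]^V$ are i.i.d.\ with mean $\mu$, and the entries of one table may be dependent. A feedback matrix $q:V\times V\to[0,1]$ satisfies $q(v,v)=1$.

In round $t$, an adversary who knows the past chooses a context $c_t$, and the learner plays a pair $v_t$ of that context. A set $O_t\subseteq V$ is drawn, independently of $X_t$, from a fixed law that depends only on $v_t$. It contains each $v$ with probability $q(v_t,v)$. The learner sees $O_t$ and the entries of $X_t$ on $O_t$. Its regret is
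\[
R_T=\E\sum_{t=1}^T\Big(\max_{a}\mu_{(c_t,a)}-\mu_{v_t}\Big).
\]
We write $R_T^*(q)$ for the minimax regret over reward laws and adversaries. We set $L=\log(4MKT^2)$ and $\kappa=1+\lfloor\log_2K\rfloor$.

\subsection{General Feedback Setting}

Given an order of the contexts, write $u\preceq v$ if the context of $u$ equals or precedes that of $v$. The \emph{forward load} of a pair $u$ on a set $I\subseteq V$ is
\[
\lambda_I(u)=\sum_{v\in I:\ u\preceq v}q(u,v).
\]
We use three properties of a set $I$.
\begin{itemize}
\item It is \emph{ordered independent} if, for some order, $\lambda_I(u)<2$ for all $u\in I$. Note that $u$ itself contributes $1$.
\item It is \emph{anchored} if in addition, for the same order, every $v\in I$ shares its context with a pair $z\neq v$ that has $\lambda_I(z)<2$.
\item It is \emph{$k$-sparse} if $\sum_{v\in I}q(u,v)\le k$ for all $u\in V$.
\end{itemize}
Each property passes to subsets and holds for singletons when $k\ge1$. Let $\beta(q)$ and $\gamma(q)$ be the largest sizes of an ordered independent set and of an anchored set. Let $\beta(q;k)$ and $\gamma(q;k)$ be the same maxima over $k$-sparse sets. Finally, put
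\[
\Psi_T(q)=\max_{k\in\{1,2,\dots\}}\min\{T/k,\ k\,\gamma(q;k)\}.
\]

Anchors are needed because regret arises only from a choice between two arms. A poorly observed arm is harmless if all its competitors are highly informative.

\subsection{Complete Cross-Learning Setting}

Let $G$ be a directed graph on $[K]$ with all self-loops. The model of \cite{wen} is
\[
q_G\big((c,a),(c',b)\big)=\mathbf 1\{a\to b\}.
\]
Here an ordered independent set is a list of disjoint independent sets $I_1,\dots,I_M$ of arms with no edge from $I_i$ to $I_j$ for $i<j$. Thus $\beta(q_G)$ is exactly the parameter $\beta_M(G)$ of \cite{wen}.

In this model anchors cost at most one element. Delete from $I$ a member $(c_0,a_0)$ of its earliest context. Arm $a_0$ reveals no remaining member, so $(c,a_0)$ is an anchor in every context $c$. Hence
\begin{equation}\label{eq:compare}
\max\{1,\beta_M(G)-1\}\le\gamma(q_G)\le\beta_M(G),
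\end{equation}
and the same relation holds between $\gamma(q_G;k)$ and $\beta(q_G;k)$.

\section{Simulated Uniform Elimination}

Our first algorithm runs successive elimination \cite{evendar} in each context, using all real and simulated samples. It does not need to know $q$.

\subsection{Methodology}

Let $n_t(v)$ be the number of observations of $v$ before round $t$, and let $\hat\mu_t(v)$ be their average. The confidence radius is $r_t(v)=\sqrt{L/n_t(v)}$, with $\hat\mu_t(v)=0$ and $r_t(v)=\infty$ if $n_t(v)=0$. Put $m_\ell=4^\ell L$ for $\ell\ge0$.

Half of the time the learner samples uniformly from its least observed active pairs, in the manner of \cite{cohen}. The other half it samples uniformly from all active pairs. The second draw supplies the anchors in the analysis.

\begin{algorithm}[ht]
\caption{Simulated Uniform Elimination}\label{alg:main}
\textbf{Initialization:} $A(c)\gets\{c\}\times[K]$ for every context $c$\;
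\For{$t=1,\dots,T$}{
Receive $c_t$. Delete from $A(c_t)$ each $v$ with $\hat\mu_t(v)+r_t(v)<\max_{u\in A(c_t)}(\hat\mu_t(u)-r_t(u))$\;
$A_t\gets A(c_t)$ and $\ell_t\gets\min\{\ell\ge0: n_t(v)<m_\ell\text{ for some }v\in A_t\}$\;
$U_t\gets\{v\in A_t:n_t(v)<m_{\ell_t}\}$\;
Play $v_t\sim\frac12\mathrm{Unif}(U_t)+\frac12\mathrm{Unif}(A_t)$ and update every pair in $O_t$\;
}
\end{algorithm}

We call $\ell_t$ the \emph{level} of round $t$, and call the round \emph{live} if $|A_t|\ge2$.

\subsection{Analysis}

A round of level $\ell$ costs $\cO(2^{-\ell})$, so the task is to count the live rounds of each level. Full proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\subsubsection{Key Decomposition and Error Bounds}

We control sampling error and the delivery of samples separately. Let $P_t$ be the law of $v_t$ given the past and $c_t$. With high probability, for all $v$ and $\tau$,
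\begin{align}
|\hat\mu_\tau(v)-\mu_v|&\le r_\tau(v),\label{eq:sample}\\
\sum_{t<\tau}\sum_uP_t(u)q(u,v)&\le2\big(n_\tau(v)+L\big).\label{eq:couple}
\end{align}
Inequality \eqref{eq:couple} resembles the comparison between simulated and own counters in \cite[Appendix A.3, Lemma 4]{wangxu}. The next lemma turns it into a combinatorial bound.

\begin{lemma}\label{lem:key}
Fix a trajectory satisfying \eqref{eq:couple}, and let $m\ge L$. Let $B_1,\dots,B_r$ be nonempty sets of pairs, each within one context, these contexts being distinct. Suppose that rounds $\tau_j$ and numbers $y_j\ge0$ satisfy
\[
n_{\tau_j}(v)<m\quad\text{and}\quad\sum_{t\le\tau_j}P_t(v)\ge\frac{y_j}{|B_j|}\qquad\text{for all }v\in B_j .
\]
\begin{enumerate}
\item[(a)] Then $\sum_jy_j\le60\,m\,\beta(q)$.
\item[(b)] Suppose also that each $B_j$ lies in a set $C_j$ of at least two pairs of its context, with $\sum_{t\le\tau_j}P_t(v)\ge y_j/|C_j|$ for all $v\in C_j$. Then $\sum_jy_j\le60\,m\,\gamma(q)$.
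\end{enumerate}
\end{lemma}

The proof orders the contexts by the times $\tau_j$, which in our application are the times at which they finish a stretch of exploration. By time $\tau_j$, every earlier context in this order has made all the pulls counted in its $y_i$, however the contexts were interleaved. Since $B_j$ is still poorly observed, those pulls rarely reveal it.

\subsubsection{Regret Bound}

\begin{theorem}[Regret of \textsc{Simulated Uniform Elimination}]\label{thm:upper}
For every $q$, every $T$ and every adaptive adversary, Algorithm \ref{alg:main} satisfies
\[
R_T=\cO\big(\sqrt{\gamma(q)\,T\kappa L}\big).
\]
If all positive gaps $\max_b\mu_{(c,b)}-\mu_{(c,a)}$ are at least $\Delta\in(0,1]$, then also $R_T=\cO(\gamma(q)\kappa L/\Delta)$. The constants are universal.
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For every $q$ and $T$, we have $R_T^*(q)\ge\Psi_T(q)/256$. If $T\ge\gamma(q)^3$, then $R_T^*(q)\ge\sqrt{\gamma(q)T}/256$. Both bounds hold with independent Bernoulli rewards and a fixed self-avoiding context sequence.
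\end{theorem}

\subsubsection{Discussion and Comparison}

By \eqref{eq:compare}, the two theorems give
\[
R_T^*(q_G)=\widetilde\Theta\big(\sqrt{\beta_M(G)T}\big)\qquad\text{for all }G,\ M\text{ and }T\ge\beta_M(G)^3.
\]
The lower bound in this display is due to \cite{wen}. The upper bound removes their restrictions on the contexts and on the graph. Theorem \ref{thm:lower} extends their lower bound to all feedback matrices and all horizons. Apart from reading its observations, Algorithm \ref{alg:main} uses $\cO(K)$ arithmetic operations per round.

\section{Simulated Elimination with Probes}

At short horizons it can pay to pull an arm that is known to be bad, because it reveals many others. We now take $q=q_G$ with $G$ known, and add such pulls.

\subsection{Methodology}

Write $a\to v$ if $a$ has an edge to the arm of the pair $v$. Each live round issues a \emph{request} for a poorly observed pair. Every arm that could serve the request is probed with a small probability, and its weight then grows multiplicatively, as in online set cover \cite{setcover}.

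\begin{algorithm}[ht]
\caption{Simulated Elimination with Probes}\label{alg:probe}
\textbf{Initialization:} as in Algorithm \ref{alg:main}, with $x_{\ell,a}\gets1/(2K)$ and $\eta_\ell=1/(16\cdot2^\ell m_\ell)$\;
\For{$t=1,\dots,T$}{
Compute $A_t$, $U_t$, $\ell=\ell_t$ and a tentative pair $v_t$ as in Algorithm \ref{alg:main}\;
\If{$|A_t|\ge2$}{
Independently draw a request $b_t\sim\mathrm{Unif}(U_t)$\;
\If{$\sum_{a\to b_t}x_{\ell,a}\le1$}{
Select at most one arm, each $a\to b_t$ having probability $x_{\ell,a}/2^{\ell+1}$\;
If an arm $a$ is selected, set $v_t\gets(c_t,a)$ (a \emph{probe})\;
$x_{\ell,a}\gets(1+\eta_\ell)x_{\ell,a}$ for all $a\to b_t$\;
}}
Play $v_t$ and update every pair in $O_t$\;
}
\end{algorithm}

\subsection{Analysis}

The full proof is in Appendix \ref{app:probe}.

\subsubsection{Key Decomposition and Error Bounds}

Regret splits into ordinary pulls and probes. A probe at level $\ell$ has probability at most $2^{-\ell-1}$, so probes increase the bound for a round by only a constant factor. In return, no arm can reveal more than $\cO(2^\ell m_\ell\log K)$ of the requests of that level. This makes the set constructed in Lemma \ref{lem:key} $\cO(2^\ell\log K)$-sparse.

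\subsubsection{Regret Bound}

\begin{theorem}[Minimax Regret at Every Horizon]\label{thm:probe}
For every graph $G$ with self-loops and all $M$ and $T$, Algorithm \ref{alg:probe} has regret $\cO(L^2\Psi_T(q_G))$. Consequently
\[
R_T^*(q_G)=\widetilde\Theta\Big(\max_{k\in\{1,2,\dots\}}\min\{T/k,\ k\,\beta(q_G;k)\}\Big).
\]
\end{theorem}

\subsubsection{Discussion and Comparison}

The integer $k$ is the inverse of the gap in the hard instance. Ignoring that gap costs $T/k$, and resolving it costs $k\beta(q_G;k)$. Koc\'ak and Carpentier \cite{kocak} characterized all horizons for one context with adversarial losses. We know of no earlier characterization with several contexts. We do not claim one for general $q$ when $T<\gamma(q)^3$.

\section{Episodic Uniform Elimination}

Lemma \ref{lem:key} makes no assumption on how contexts arise, so they may be the states of a Markov decision process (MDP). Following \cite{dann}, there are $T$ episodes of $H$ steps, and each observation of a pair is a fresh sample of its reward $X\in[0,1]$ and next state $c'\in[M]$. The process follows the sample of the pair played. An adversary chooses the initial states, and regret is measured against the optimal policy. In this section $L=\log(4M^2KHT^2)$.

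\subsection{Methodology}

Start from $\overline Q_h=H$ and $\underline Q_h=0$. Let $\overline V_h$ and $\underline V_h$ be their maxima over arms, with both equal to zero at step $H+1$. Before each episode, for $h=H,\dots,1$ and each pair $v$ with $n(v)\ge1$ samples, set
\begin{align*}
\overline Q_h(v)&\gets\min\big\{\overline Q_h(v),\ \hat\E_v[X+\overline V_{h+1}(c')]+H\sqrt{L/n(v)}\big\},\\
\underline Q_h(v)&\gets\max\big\{\underline Q_h(v),\ \hat\E_v[X+\underline V_{h+1}(c')]-H\sqrt{L/n(v)}\big\},
\end{align*}
where $\hat\E_v$ is the empirical average.

A pair $v$ of state $c$ is \emph{active} at step $h$ if $\overline Q_h(v)\ge\underline V_h(c)$. Its \emph{width} is $d_h(v)=\overline Q_h(v)-\underline Q_h(v)$. Its \emph{rounded width} is the least number $H(1+1/H)^{-i}$, with $i\ge0$ an integer, that is at least $\max\{d_h(v),1/T\}$. The learner plays uniformly from the set $U_h(c)$ of active pairs of largest rounded width, and plays arbitrarily if no pair is active.

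\subsection{Analysis}

\begin{theorem}[Regret of \textsc{Episodic Uniform Elimination}]\label{thm:mdp}
For every $q$, this algorithm has expected regret
\[
\tO\big(H^{7/2}\sqrt{\beta(q)T}+MH^5\beta(q)\big).
\]
For sufficiently large $T$, every algorithm has worst-case regret $\Omega(\sqrt{\gamma(q)HT})$.
\end{theorem}

The proof is in Appendix \ref{app:mdp}. For a deterministic graph on pairs, Dann et al.\ \cite{dann} obtain the leading term $\tO(H\sqrt{\mas\cdot T})$ and a lower bound in terms of the independence number. Ordered independent sets are acyclic, so $\beta\le\mas$, and the second example below shows that the gap can be polynomial. Our dependence on $H$ is worse than theirs. For fixed $H$ and large $T$, Theorem \ref{thm:mdp} is tight up to logarithms whenever $\gamma$ and $\beta$ are comparable, which includes every $q_G$.

\section{Examples}

We evaluate the bounds analytically in three cases.

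\paragraph{Simulation over a random network.} Let the contexts be agents with a common law of reward vectors. Suppose that a pull is scored for the arriving agent, and for each other agent with probability $p>0$. This is the simulation pattern of \cite{wangxu} on a complete base graph. If an ordered independent set uses one arm in $r$ contexts, its earliest such member has load $1+p(r-1)<2$. Conversely, all $K$ arms in any such number $r$ of contexts form an anchored set. Thus $\gamma=K\min\{M,\lceil1/p\rceil\}$, and the minimax regret for long horizons is $\widetilde\Theta(\sqrt{K\min\{M,1/p\}T})$.

\paragraph{A polynomial improvement.} The following graph is of a type considered in \cite{wen}. The arms are the $K=M^2$ cells $(i,j)$ of a grid. Besides the loops, $(i,j)\to(i',j')$ when $j\ne j'$ and $(i,j)$ is lexicographically smaller. The graph is acyclic and its columns are independent. So $\mas=\bar\beta_M=M^2$, and \eqref{eq:old} gives $\tO(M\sqrt T)$.

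Every independent set lies in one column. Given an ordered independent list, drop the empty sets and merge consecutive sets from the same column. Each set now lies lexicographically below its predecessor, so consecutive sets have row ranges that overlap in at most one row. Hence $\beta_M\le2M-1$, and Theorem \ref{thm:upper} gives $\tO(\sqrt{MT})$. No larger improvement is possible, since $\bar\beta_M\le M\alpha\le M\beta_M$ for every graph.

\paragraph{One-sided feedback.} Let $a\to b$ exactly when $a\ge b$. Then $\beta(q_G;k)=\min\{M,K,k\}$. Theorem \ref{thm:probe} gives $\widetilde\Theta(\min\{T^{2/3},\sqrt{\min\{M,K\}T}\})$ for all $M$, $K$ and $T$. This contains the $T^{2/3}$ rate found in \cite{han} for many adversarial contexts.

\appendix
\section{Technical Appendices}

\subsection{Related Work}\label{app:related}

\textbf{Feedback graphs.} The model originates in \cite{mannor}, and directed graphs are treated in \cite{alon17}. For one context, Cohen, Hazan and Koren \cite{cohen} obtain $\tO(\sqrt{\alpha T})$ by sampling uniformly among active arms that have not yet been observed. Our sampling rule descends from theirs. The new step is Lemma \ref{lem:key}, which accounts for observations passed between interleaved contexts. Its rounding uses the classical deletion method \cite{alonspencer}. Sparse independent sets appear in the lower bounds of \cite{chen}, horizon-dependent rates in \cite{kocak}, and random edges in \cite{esposito}, all for one context.

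\textbf{Cross-learning and simulated rewards.} Balseiro et al.\ \cite{balseiro} introduced cross-learning, including a partial version on a graph of contexts. For i.i.d.\ contexts, the case of an unknown context law is solved in \cite{schneider} and extended to feedback graphs in \cite{huang}. The lower bounds of \cite{han,wen} show that the independence-number rate fails for adversarial contexts. The closest work is \cite{wen}, whose block-by-block lower bound we adapt. From \cite{wangxu} we take simulation over random links. We use none of their theorems.

\textbf{Episodic learning.} Feedback graphs for MDPs were introduced in \cite{dann}. Playing the surviving action with the widest interval is the rule of \cite{xumadu}, which we randomize. The recursion with factors $1+1/H$ comes from \cite{azar}.

\subsection{Regret Bound for Simulated Uniform Elimination}\label{app:upper}

\begin{lemma}\label{lem:couple}
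Let $\xi_t\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $\pi_t=\E[\xi_t\mid\mathcal F_{t-1}]$. With probability at least $1-e^{-L}$, we have $\sum_{t\le\tau}\pi_t\le2(\sum_{t\le\tau}\xi_t+L)$ for all $\tau$.
\end{lemma}

\begin{proof}
We have $\E[e^{-\xi_t}\mid\mathcal F_{t-1}]=1-(1-1/e)\pi_t\le e^{-\pi_t/2}$. Hence $\exp\sum_{t\le\tau}(\pi_t/2-\xi_t)$ is a nonnegative supermartingale. By Ville's inequality it ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

Apply this to $\xi_t=\mathbf 1\{v\in O_t\}$, conditioning on the past and $c_t$. It shows that \eqref{eq:couple} fails with probability at most $MKe^{-L}\le1/(4T)$. The successive observations of a pair are i.i.d., because $O_t$ is independent of $X_t$. By Hoeffding's inequality, \eqref{eq:sample} fails with probability at most $2MKTe^{-2L}\le1/(4T)$. Let $\cE$ be the event that both hold.

\begin{proof}[Proof of Lemma \ref{lem:key}]
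We prove (b) first. Relabel so that $\tau_1\le\dots\le\tau_r$. Order the contexts accordingly, with unused contexts last. For a set $B$ write $q(B,v)=|B|^{-1}\sum_{u\in B}q(u,v)$.

Let $v\in B_j$. By \eqref{eq:couple}, and since round $\tau_j$ adds at most $1$,
\[
\sum_uq(u,v)\sum_{t\le\tau_j}P_t(u)\le2(m+L)+1\le5m .
\]
The sets $B_i$ are disjoint, as are the sets $C_i$, and $\tau_i\le\tau_j$ for $i\le j$. The hypotheses therefore give
\begin{equation}\label{eq:inload}
\sum_{i\le j}y_i\,q(B_i,v)\le5m,\qquad\sum_{i\le j}y_i\,q(C_i,v)\le5m .
\end{equation}

The trajectory is fixed, and all randomness in the rest of this proof is auxiliary. For $v\in B_j$ put
\begin{equation}\label{eq:sigma}
\sigma_v=\frac{y_j}{30\,m\,|B_j|}.
\end{equation}
Since $q(v,v)=1$, \eqref{eq:inload} gives $\sigma_v\le1/6$. Form a set $S$ by including each $v$ independently with probability $\sigma_v$. Independently, give each $u\in B_i$ a partner $z(u)$ that is uniform on $C_i\setminus\{u\}$. Since $|C_i|\ge2$, we have $\E\,q(z(u),v)\le2q(C_i,v)$.

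For $u\in S$ define
\[
F(u)=\sum_{v\in S\setminus\{u\}:\ u\preceq v}\big(q(u,v)+q(z(u),v)\big),
\]
and let $I=\{u\in S:F(u)<1\}$. If $u\in I$, then $\lambda_I(u)<2$ and $\lambda_I(z(u))<2$, because the term $v=u$ adds at most $1$ to either load. So $I$ is anchored. By \eqref{eq:inload},
\[
\E|S\setminus I|\le\E\sum_{u\in S}F(u)
\le\sum_j\sum_{v\in B_j}\sigma_v\sum_{i\le j}\frac{y_i}{30m}\big(q(B_i,v)+2q(C_i,v)\big)\le\frac12\sum_v\sigma_v .
\]
Therefore
\begin{equation}\label{eq:size}
\E|I|\ge\frac12\sum_v\sigma_v=\frac1{60m}\sum_jy_j ,
\end{equation}
and $|I|\le\gamma(q)$ proves (b). For (a), omit the partners and the terms involving $C_i$. The resulting set is ordered independent and still satisfies \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on $\cE$ and write $\gamma=\gamma(q)$.

\emph{Cost of a round.} By \eqref{eq:sample}, an optimal pair $v^*$ of a context is never deleted. So rounds that are not live cost nothing. Any $v\in A_t$ has gap at most $2r_t(v)+2r_t(v^*)$. If $\ell_t=\ell\ge1$, every active pair has at least $m_{\ell-1}$ samples, so this gap is at most $8\cdot2^{-\ell}$. The same bound is trivial for $\ell=0$.

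\emph{Number of rounds.} Let $T_\ell$ be the number of live rounds of level $\ell$. Among those with a given context, both $A_t$ and $U_t$ decrease under inclusion. Group these rounds by the value of $(\lfloor\log_2|U_t|\rfloor,\lfloor\log_2|A_t|\rfloor)$, and call each group a \emph{run}. Both coordinates are nonincreasing, so each context has at most $2\kappa$ runs. The runs of level $\ell$ can thus be split into at most $2\kappa$ families, each having distinct contexts.

Take one family $\mathcal R_1,\dots,\mathcal R_r$. Let $\tau_j$ be the last round of $\mathcal R_j$, and put $B_j=U_{\tau_j}$ and $C_j=A_{\tau_j}$. For $t\in\mathcal R_j$ we have $B_j\subseteq U_t$ and $|U_t|\le2|B_j|$, and likewise for $C_j$ and $A_t$. We use only the following property of the sampling rule:
\begin{equation}\label{eq:play}
P_t\ge\tfrac14\mathrm{Unif}(U_t)+\tfrac14\mathrm{Unif}(A_t).
\end{equation}
It shows that Lemma \ref{lem:key}(b) applies with $m=m_\ell$ and $y_j=|\mathcal R_j|/8$. Hence $\sum_j|\mathcal R_j|\le480m_\ell\gamma$, and
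\[
T_\ell\le960\,\kappa\gamma L\,4^\ell .
\]

\emph{Summation.} The complement of $\cE$ contributes at most $1$ to the regret. For any $\varepsilon>0$, splitting the levels at $2^\ell=1/\varepsilon$ gives
\[
R_T\le1+8\varepsilon T+\sum_{\ell:\,2^\ell<1/\varepsilon}7680\,\kappa\gamma L\,2^\ell\le1+8\varepsilon T+\frac{15360\,\kappa\gamma L}{\varepsilon}.
\]
Take $\varepsilon=\sqrt{\kappa\gamma L/T}$. For the gap-dependent bound, levels with $8\cdot2^{-\ell}<\Delta$ cost nothing, and we sum over $2^\ell\le8/\Delta$.
\end{proof}

\subsection{Minimax Lower Bound}\label{app:lower}

\begin{lemma}\label{lem:lower}
Let $k\ge1$ be an integer, and let $I_0$ be a nonempty anchored $k$-sparse set with $k^2|I_0|\le T$. Then $R_T^*(q)\ge k|I_0|/128$.
\end{lemma}

\begin{proof}
\emph{The instance.} In each context $c$ that contains at least two members of $I_0$, remove one and call it $z_c$. In each context with exactly one member, let $z_c$ be its anchor. Call the remaining set $I$, its part in context $c$ $I_c$, and its size $N\ge|I_0|/2$. Every member of $I$, and every $z_c$, has forward load less than $2$ on $I$.

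Present the contexts that meet $I$ in the given order, with context $c$ occupying a block of $k^2|I_c|$ consecutive rounds. Repeat the last context in any remaining rounds, whose regret we discard.

Let $\varepsilon=1/(16k)$. Independently for each such $c$, let $\theta_c=\emptyset$ with probability $1/2$, and otherwise let $\theta_c$ be uniform on $I_c$. Rewards are independent Bernoulli variables. The mean is $1/2+\varepsilon$ at $z_c$, it is $1/2+2\varepsilon$ at $\theta_c$, it is $1/2$ on the rest of $I$, and it is $0$ elsewhere. Let $R$ be the regret of a given algorithm, averaged over $\theta$. We may assume $R\le kN$, since otherwise we are done.

\emph{Available information.} For $v\in I_c$, let $Y_v$ be the sum of $q(v_t,v)$ over all rounds up to the end of block $c$. A play of an anchor or of a member of $I$ adds less than $2$ to $\sum_vY_v$. Any other play adds at most $k$ and costs at least $1/2$. Hence
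\[
\E\sum_{v\in I}Y_v\le2k^2N+2kR\le4k^2N .
\]

Fix the coordinates of $\theta$ other than $\theta_c$. Let $D_v$ be the relative entropy of the history up to the end of block $c$ under $\theta_c=\emptyset$ with respect to that under $\theta_c=v$. One observation of $v$ has relative entropy $-\frac12\log(1-16\varepsilon^2)\le16\varepsilon^2$. Apply the chain rule and average over the other coordinates:
\[
\E D_v\le16\varepsilon^2\,\E[Y_v\mid\theta_c=\emptyset]\le32\varepsilon^2\,\E Y_v .
\]
Thus $\sum_v\E D_v\le128\varepsilon^2k^2N=N/2$.

\emph{Regret.} Let $f_c$ be the fraction of block $c$ in which $z_c$ is played. The block costs at least $\varepsilon k^2|I_c|(1-f_c)$ if $\theta_c=\emptyset$, and at least $\varepsilon k^2|I_c|f_c$ otherwise. By the inequalities of Pinsker and Jensen,
\begin{align*}
R&\ge\frac{\varepsilon k^2}2\sum_c\sum_{v\in I_c}\big(1-\E[f_c\mid\theta_c=\emptyset]+\E[f_c\mid\theta_c=v]\big)\\
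&\ge\frac{\varepsilon k^2N}2\bigg(1-\sqrt{\frac1{2N}\sum_v\E D_v}\bigg)\ge\frac{kN}{64}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $k$. If $k^2\le T$, apply Lemma \ref{lem:lower} to a set of size $\min\{\gamma(q;k),\lfloor T/k^2\rfloor\}$. If $k^2>T$, apply it to a singleton with parameter $\lfloor\sqrt T\rfloor\ge T/(2k)$. In both cases $R_T^*(q)\ge\min\{T/k,k\gamma(q;k)\}/256$.

If $T\ge\gamma^3$, take $k=\lfloor\sqrt{T/\gamma}\rfloor\ge\gamma$. A largest anchored set is then $k$-sparse, and the lemma gives $k\gamma/128\ge\sqrt{\gamma T}/256$.
\end{proof}

\subsection{Regret Bound for Simulated Elimination with Probes}\label{app:probe}

\begin{proof}[Proof of Theorem \ref{thm:probe}]
Intersect $\cE$ with two further applications of Lemma \ref{lem:couple}:
\begin{enumerate}
\item[(i)] for each $v$, to $\mathbf 1\{v\in O_t\}$, now conditioning also on the request of round $t$;
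\item[(ii)] for each arm $a$ and level $\ell<T$, to the indicator that round $t$ is live, has level $\ell$, and satisfies $a\to b_t$.
\end{enumerate}
Each family fails with probability at most $1/(4T)$. So the resulting event $\cE'$ has probability at least $1-1/T$. Work on $\cE'$, fix a level $\ell$, and write $k=2^\ell$, $m=m_\ell$, $\eta=\eta_\ell$ and $x_a=x_{\ell,a}$.

\emph{The test on the weights always passes.} Whenever $x_a$ grows by $\eta x_a$, arm $a$ is probed with conditional probability $x_a/(2k)$. A request $b_t$ of level $\ell$ has fewer than $m$ samples. By (i), at the start of round $t$,
\[
\frac1{2k\eta}\sum_{a\to b_t}\Big(x_a-\frac1{2K}\Big)\le2(m+L)\le4m .
\]
Since $8k\eta m=1/2$, this gives $\sum_{a\to b_t}x_a\le1$.

\emph{No arm reveals many requests.} Suppose arm $a$ reveals $N_a\ge1$ requests of level $\ell$. At the last of them, $(1+\eta)^{N_a-1}/(2K)=x_a\le1$. Hence $N_a\le1+32km\log(2K)$. By (ii), summing over the live rounds of level $\ell$,
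\begin{equation}\label{eq:outload}
\sum_t\frac{|\{v\in U_t:a\to v\}|}{|U_t|}\le2(N_a+L)\le68\,km\log(2K).
\end{equation}

\emph{The rounded set is sparse.} A probe has probability at most $1/2$ and is independent of the tentative pair, so \eqref{eq:play} still holds. Take a family of runs as in the proof of Theorem \ref{thm:upper}. Construct $S$ and $I$ as in Lemma \ref{lem:key}, with $y_j=|\mathcal R_j|/8$. For $t\in\mathcal R_j$ we have $B_j\subseteq U_t$ and $|U_t|\le2|B_j|$. So \eqref{eq:sigma} and \eqref{eq:outload} give, for every arm $a$,
\[
\sum_{v:\,a\to v}\sigma_v\le\frac{2\cdot68\,km\log(2K)}{240\,m}\le k\log(2K).
\]

Let $k'=\lceil6k\log(2K)\rceil$. A sum of independent indicators with mean at most $k'/6$ reaches $k'$ with probability at most $(e/6)^{k'}\le2^{-k'}$. Hence $S$, and with it $I$, is $k'$-sparse except with probability $K2^{-k'}\le1/K$. Members of $I$ have distinct arms, so $|I|\le K$ always. Thus
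\[
\E|I|\le\gamma(q_G;k')+1\le2\gamma(q_G;k').
\]
By \eqref{eq:size}, summing over the at most $2\kappa$ families,
\[
T_\ell\le1920\,\kappa Lk^2\,\gamma(q_G;k').
\]

\emph{Summation.} We have $\kappa k\le k'\le7Lk$. Together with $T_\ell\le T$, this yields
\[
2^{-\ell}T_\ell=\cO\big(L\min\{T/k',\ k'\gamma(q_G;k')\}\big)=\cO\big(L\Psi_T(q_G)\big).
\]
On $\cE'$, the tentative pair of a live round has gap at most $8\cdot2^{-\ell_t}$. On every trajectory, the conditional probability of a probe is at most $2^{-\ell_t-1}$. Therefore
\[
R_T\le2+9\,\E\Big[\mathbf 1_{\cE'}\sum_\ell2^{-\ell}T_\ell\Big].
\]
Only $\cO(L)$ levels occur and $\Psi_T\ge1$, which proves the upper bound. The minimax statement follows from Theorem \ref{thm:lower} and the sparse form of \eqref{eq:compare}.
\end{proof}

\subsection{Regret Bound for Episodic Uniform Elimination}\label{app:mdp}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
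Treat the $HT$ steps as rounds. Let $Q_h^*$ and $V_h^*$ be the optimal value functions. Let $\nu_v$ be the next-state law of $v$, and let $\hat\nu_v$ be its empirical version. By the inequalities of Hoeffding and Bernstein and by Lemma \ref{lem:couple}, with probability at least $1-1/T$ we have \eqref{eq:couple} and, for all $v,h,c'$ and sample sizes $n\ge1$,
\begin{equation}\label{eq:mdpgood}
\big|\hat\E_v[X+V^*_{h+1}]-Q_h^*(v)\big|\le H\sqrt{L/n},\qquad
\hat\nu_v(c')\le\Big(1+\frac1H\Big)\nu_v(c')+\frac{2HL}n .
\end{equation}
The second bound uses $\sqrt{2\nu L/n}\le\nu/H+HL/(2n)$.

\emph{One episode.} Suppose that \eqref{eq:mdpgood} has held up to the start of an episode. Induction over episodes, and backwards over $h$, gives $0\le\underline Q_h\le Q_h^*\le\overline Q_h\le H$. Let $D_h(c)$ be the largest width of an active pair of $c$, with $D_{H+1}=0$. A maximizer of $\overline Q_h$ is active, so $\overline V_h-\underline V_h\le D_h$. For an active pair $v$ of $c$,
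\[
V_h^*(c)-Q_h^*(v)\le\big(\overline V_h(c)-\underline V_h(c)\big)+\big(\overline Q_h(v)-\underline Q_h(v)\big)\le2D_h(c).
\]

Let $n(v)$ be the count at the start of the episode. Put $g(0)=H$ and
\[
g(n)=\min\big\{H,\ 2H\sqrt{L/n}+2MH^2L/n\big\}.
\]
The updates and \eqref{eq:mdpgood} give $d_h(v)\le g(n(v))+(1+1/H)\E_{c'\sim\nu_v}D_{h+1}(c')$. For $v\in U_h(c)$, the rounding gives $D_h(c)\le(1+1/H)(d_h(v)+1/T)$. Unrolling these two inequalities along the trajectory yields
\[
\E D_h(c_h)\le e^2\,\E\sum_{i=1}^H\big(g(n(v_i))+1/T\big).
\]
The regret of the episode equals $\E\sum_h(V_h^*(c_h)-Q_h^*(v_h))$. Summing over episodes and allowing for the failure event,
\begin{equation}\label{eq:mdpregret}
R_T\le2e^2H\,\E\sum_{t=1}^{HT}\sum_vP_t(v)\,g(n(v))+\cO(H^2).
\end{equation}

\emph{Plays of poorly observed pairs.} Work on the good event and fix $m\ge L+H$. Let $U_t$ be the set sampled at step $t$, and let $U_t^m=\{v\in U_t:n(v)<m\}$. Widths and active sets only decrease. So $U_t^m$ decreases under inclusion among steps with the same state, the same $h$ and the same largest rounded width.

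Group the steps with $U_t^m\neq\emptyset$ by these three values and by $\lfloor\log_2|U_t^m|\rfloor$. There are $\cO(HL)$ rounded widths, so each state has at most $\Phi=\cO(H^2L\kappa)$ groups. For a group $\mathcal R$ with last step $\tau$, put
\[
B=U_\tau^m,\qquad y=|B|\sum_{t\in\mathcal R}\frac1{|U_t|}\ \ge\ \frac12\sum_{t\in\mathcal R}P_t(U_t^m).
\]
Each $v\in B$ satisfies $\sum_{t\le\tau}P_t(v)\ge y/|B|$ and has fewer than $m+H\le2m$ samples before step $\tau$. Split the groups into $\Phi$ families with distinct states, and apply Lemma \ref{lem:key}(a) to each. With $\beta=\beta(q)$, this gives
\[
\sum_tP_t(U_t^m)\le240\,\Phi\beta m .
\]

\emph{Summation.} The function $g$ is nonincreasing. Split the counts at the values $m=2^i(L+H)\le HT$. The double sum in \eqref{eq:mdpregret} is then at most
\[
240H\Phi\beta(L+H)+\sum_mg(m)\min\{HT,\ 480\Phi\beta m\}=\tO\big(H^{5/2}\sqrt{\beta T}+MH^4\beta\big).
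\]
Off the good event it is at most $H^2T$. Substituting into \eqref{eq:mdpregret} proves the upper bound.

\emph{Lower bound.} Let every action keep the state fixed. The MDP is then a contextual bandit with $HT$ rounds whose context may change every $H$ rounds. Apply Lemma \ref{lem:lower} to a largest anchored set, with $k$ the largest multiple of $H$ such that $k^2\gamma(q)\le HT$. Every block consists of whole episodes. For large $T$ we have $k\ge\gamma(q)$ and $k\ge\frac12\sqrt{HT/\gamma(q)}$, so the regret is at least $\sqrt{\gamma(q)HT}/256$.
\end{proof}

\end{document}
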